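# Interactive proof systems for being far from isomorphic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldreich, Herman and Rothblum (ECCC, TR25-201) gave doubly-sublinear interactive proofs that two distributions are far apart. We ask what happens when the two objects are $n$-vertex graphs, accessed by adjacency queries. The yes-instances are pairs that are $\epsilon$-far from being isomorphic, and the no-instances are isomorphic pairs. Deciding this problem requires $\Omega(n)$ queries.

For constant $\epsilon\le 0.4$ and any $t$ between $\mathrm{poly}(\log n)$ and $n/4$, we show that a verifier making $t$ queries can be served by an honest prover making $\widetilde O(n^2/t)$ queries, and that $\Omega(n^2/t)$ prover queries are necessary. This prover sends everything it reads. We also give a proof system in which the prover sends two bits and makes $\widetilde O(n^2/\sqrt t)$ queries, for $t$ as small as $O(\log^4 n)$.

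The latter system starts from a combinatorial fact. A single random induced subgraph on $O(\epsilon^{-3}\log^2 n)$ vertices tells apart any two $\epsilon$-far graphs, and $\Omega(\log^2 n)$ vertices may be needed. Our results concern queries and communication, not running time.

## 1 Introduction

A sampling device is a function from coin tosses to outcomes. Two devices with the same set of coin tosses produce the same distribution exactly when they agree after a relabeling of that set. Moreover, the variation distance between their distributions is the least relative Hamming distance that a relabeling can achieve. Hence the problem FARNESS of [8] asks for a proof that two functions of *one* variable remain far apart under every relabeling.

This suggests looking at functions of *two* variables, and in particular at graphs. The graph case is also where the guessing game used in [8] comes from. In the Graph Non-Isomorphism protocol of [9], the verifier sends a random relabeling of one of the graphs, and the prover says which one it was. But there both parties read entire graphs. If the graphs are far from isomorphic, how little can each party read?

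### 1.1 The problem we consider

A graph on $[n]$ is a symmetric function $G:[n]^2\to\{0,1\}$ that vanishes on the diagonal. Let
$$\Delta(G,H)=\min_{\pi}\ \Pr_{x,x'\in[n]}\big[G(x,x')\ne H(\pi(x),\pi(x'))\big],$$
where $\pi$ ranges over the permutations of $[n]$.

**Definition 1.1** ($\epsilon$-FARfromISO): *The instances are pairs $(G,H)$ of graphs on $[n]$. The* YES*-instances satisfy $\Delta(G,H)>\epsilon$, and the* NO*-instances satisfy $\Delta(G,H)=0$.*

This is the complement of testing isomorphism between two unknown dense graphs. For constant $\epsilon$, Fischer and Matsliah [7] showed that testing requires $\Omega(n)$ queries, and Onak and Sun [12] showed that $n\cdot2^{O(\sqrt{\log n})}$ queries suffice. Learning the graphs takes $\Theta(n^2)$ queries. So a proof system is doubly-sublinear if the verifier makes $o(n)$ queries and the honest prover makes $o(n^2)$.

### 1.2 Our results

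Our first result is a counterpart of the main theorem of [8].

**Theorem 1.2** (a laconic proof system): *For every $t\le n$ that exceeds a suitable constant times $\epsilon^{-6}\log^4n$, there is a two-message interactive proof for $\epsilon$-FARfromISO in which the verifier makes at most $t$ queries and sends at most $t$ bits. The honest prover makes $\mathrm{poly}(\epsilon^{-1}\log n)\cdot n^2/\sqrt t$ queries and sends two bits.*

Thus, for constant $\epsilon$, the verifier's queries and the total communication can both be polylogarithmic. In comparison, in the general-purpose proofs of proximity of [15], the product of these two measures is at least the length of the input.

If longer messages are allowed, we can determine the trade-off between the parties up to polylogarithmic factors.

**Theorem 1.3** (a proof system with an optimal trade-off): *For every $t\le n$ that exceeds a suitable $\mathrm{poly}(\epsilon^{-1}\log n)$, there is a four-message public-coin interactive proof for $\epsilon$-FARfromISO in which the verifier makes at most $t$ queries. The honest prover's query complexity and the communication complexity are $\mathrm{poly}(\epsilon^{-1}\log n)\cdot n^2/t$.*

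**Theorem 1.4** (a matching lower bound): *Let $\epsilon\le0.4$ and let $n$ be large enough. In any interactive proof for $\epsilon$-FARfromISO whose verifier makes $t\le n/4$ queries, the honest prover makes at least $n^2/(10t)$ queries. This holds for any number of rounds and any amount of communication.*

The verifier of Theorem 1.2 just sends a random induced subgraph. The *$k$-card* of $G$ is the random matrix $(G(z_i,z_j))_{i,j\in[k]}$, where $z_1,\dots,z_k$ are independent uniform vertices. We denote its distribution by $D_k(G)$.

**Theorem 1.5** (reducing FARfromISO to FARNESS): *If $\Delta(G,H)>\epsilon$ and $k$ exceeds a suitable constant times $\epsilon^{-3}\log^2n$, then $D_k(G)$ and $D_k(H)$ are at variation distance at least $1-e^{-\Omega(\epsilon^2k)}$. On the other hand, for infinitely many $n$, there are graphs with $\Delta(G,H)\ge1/4$ for which this distance is $o(1)$ whenever $k\le(\log_2n)^2/5$.*

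We do not know whether a laconic prover can attain the trade-off of Theorem 1.3. For distributions, every proof system for FARNESS can be made laconic [8, Sec. 4.2]. That transformation relies on the two parties' samples being independent, which fails for queries to a common graph.

**Earlier work and credits.** Proofs of farness for distributions were studied in [8] and by Canonne *et al.* [4]. The model we use is that of interactive proofs of proximity [15], whose doubly-sublinear version is due to [1]. We know of no earlier treatment of FARfromISO in this model. Reconstruction from subgraphs of logarithmic size is known for *random* graphs, given the entire deck of subgraphs (see [5]). Theorem 1.5 concerns all graphs and a single random card.

Labeling vertices by their adjacencies to a small core is taken from [7], and estimating the distances between neighborhoods in advance is taken from [12]. Since a tester can emulate both parties, the case $t=n$ of Theorem 1.3 implies the bound of [12]. Our interest is in $t\ll n$, where the verifier must rely on data that it cannot check in full.

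Lemma 2.2 is a form of an inequality of Pikhurko [13]. Lemma 3.2 uses correlation rounding [2, 14], much as it is used by Blanc and Valiant [3]. Our vertex weights are Sinkhorn scalings [16], and the comparison of scaled measures in a kernel norm appears in [6]. Our upper-tail estimates count disjoint tuples, in the spirit of [11].

**Organization.** Section 2 presents the model and a criterion for near-isomorphism. Section 3 presents the basic protocol and proves Theorem 1.5. Section 4 supplies this protocol with a sublinear prover, establishing Theorem 1.2. Theorems 1.3 and 1.4 are proved in Section 5.

## 2 The model, and a criterion for near-isomorphism

**Definition 2.1** (interactive proof for $\epsilon$-FARfromISO): *The verifier and the honest prover have oracle access to $G$ and $H$. On* YES*-instances, the honest prover makes the verifier accept with probability at least $2/3$. On* NO*-instances, no prover strategy makes it accept with probability above $1/3$, even if the strategy depends arbitrarily on the input.*

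All our completeness proofs use the following criterion. For a distribution $\mu$ on $[n]\times[n]$, let
$$\mathrm{dis}(\mu)=\Pr[G(x,x')\ne H(y,y')],$$
where $(x,y)$ and $(x',y')$ are drawn independently from $\mu$.

**Lemma 2.2** (rounding): *If the variation distances of the two marginals of $\mu$ from uniform sum to $\theta$, then $\Delta(G,H)\le3\,\mathrm{dis}(\mu)+6\theta$.*

**Proof:** Couple each coordinate optimally with a uniform vertex. This gives a distribution $\mu'$ with uniform marginals at distance at most $\theta$ from $\mu$, so $\mathrm{dis}(\mu')\le\mathrm{dis}(\mu)+2\theta$. By Birkhoff's theorem, $\mu'$ is the law of $(x,\sigma x)$ for a uniform $x$ and an independent random permutation $\sigma$.

Let $\tau,\rho$ be independent copies of $\sigma$, and let $D(\sigma,\tau)=\Pr_{x,x'}[G(x,x')\ne H(\sigma x,\tau x')]$. The quantity $\Pr_{x,x'}[H(\sigma x,\tau x')\ne H(\sigma x,\sigma x')]$ is unchanged when $\sigma x$ is replaced by $\rho x$. Hence the triangle inequality gives
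$$D(\sigma,\sigma)\le D(\sigma,\tau)+D(\rho,\tau)+D(\rho,\sigma).$$
Each term on the right has expectation $\mathrm{dis}(\mu')$. ∎

## 3 Proving FARfromISO via a reduction to FARNESS

**Protocol 3.1** (the basic protocol, with card size $k$):

1. *The verifier selects one of the two graphs at random and sends a $k$-card of it.*
2. *The prover names one of the graphs.*
3. *The verifier accepts if and only if this is the graph it selected.*

Isomorphic graphs have identically distributed cards, so on NO-instances the verifier accepts with probability at most $1/2$. On YES-instances, a prover that reads both graphs errs with probability $\omega/2$, where $1-\omega$ is the variation distance between $D_k(G)$ and $D_k(H)$.

### 3.1 Small cards suffice

If $\omega$ is large, we can sample $k$ nearly uniform vertices in each graph so that they induce the same card. We show that, after conditioning on a few of the matched pairs, the next pair is distributed as Lemma 2.2 requires.

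**Lemma 3.2** (completeness of Protocol 3.1): *Let $\Delta(G,H)>\epsilon$, $\ell=\lceil12\epsilon^{-1}\ln n\rceil$ and $k\ge2\ell$. Then $\omega\le n^{\ell}e^{-\epsilon^2k/576}$.*

**Proof:** Assume $\omega>0$. Select a card $F$ with probability $\min(D_k(G)(F),D_k(H)(F))/\omega$. Then select, uniformly and independently, a tuple $x\in[n]^k$ inducing $F$ in $G$ and a tuple $y\in[n]^k$ inducing $F$ in $H$. The pairs $Z_i=(x_i,y_i)$ are exchangeable. Each value of $x$, and each value of $y$, has probability at most $n^{-k}/\omega$.

Let $h_j=\mathrm{Ent}(Z_{j+1}\mid Z_{\le j})\in[0,2\ln n]$. By exchangeability, $I(Z_{j+1};Z_{j+2}\mid Z_{\le j})=h_j-h_{j+1}$. Fix $j<\ell$ for which this is at most $(2\ln n)/\ell$, and let $\mu$ be the law of $Z_{j+1}$ given $Z_{\le j}$.

The conditional law of $(Z_{j+1},Z_{j+2})$ has both marginals equal to $\mu$. It is supported on the event $G(x_{j+1},x_{j+2})=H(y_{j+1},y_{j+2})$, which has probability $1-\mathrm{dis}(\mu)$ under $\mu\times\mu$. So its divergence from $\mu\times\mu$ is at least $-\ln(1-\mathrm{dis}(\mu))\ge\mathrm{dis}(\mu)$. It follows that $\mathrm{Exp}[\mathrm{dis}(\mu)]\le\epsilon/6$.

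Turning to the marginals of $\mu$, subadditivity and exchangeability give
$$(k-j)\,\mathrm{Ent}(x_{j+1}\mid Z_{\le j})\ \ge\ \mathrm{Ent}(x)-\mathrm{Ent}(Z_{\le j})\ \ge\ (k-2j)\ln n-\ln(1/\omega).$$
Let $L=\ell\ln n+\ln(1/\omega)$. The expected divergence of the first marginal from uniform is then at most $2L/k$. By Pinsker's inequality, its expected variation distance from uniform is at most $\sqrt{L/k}$. The same holds for the second marginal.

Averaging Lemma 2.2 over $Z_{\le j}$ gives $\epsilon<\epsilon/2+12\sqrt{L/k}$, that is, $L>\epsilon^2k/576$. ∎

### 3.2 Smaller cards do not suffice

Let $n=2^d$ with $8\mid d$, and fix a non-degenerate alternating form on $\mathbb F_2^d$. In $G$, the vertices are all the vectors, and two are adjacent when the form evaluates to 1. The graph $H$ is defined by the same rule on two copies of a set $S$ of $n/2$ vectors. The rows of $H$ come in identical pairs, whereas any two rows of $G$ differ in half their entries. Hence $\Delta(G,H)\ge1/4$.

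The group $\mathrm{Sp}$ of linear maps preserving the form has order $2^{d^2/4}\prod_{i=1}^{d/2}(4^i-1)\ge2^{d^2/2}$. We choose $S$ so that every $g\in\mathrm{Sp}$ satisfies
$$4|S\cap gS|/n\le1+2^{-\mathrm{rank}(g-I)}+4n^{-1/4}.\tag{1}$$
Such a set exists. For a uniformly random subset $S$, the left side has expectation $1+2^{-\mathrm{rank}(g-I)}$, and by McDiarmid's inequality Eq. (1) fails with probability at most $e^{-\sqrt n/2}$. There are at most $2^{d^2}$ maps $g$, whereas $\Pr[|S|=n/2]\ge1/(n+1)$.

Applying $g$ to all the sampled vectors does not change the card. So $D_k(H)$ is the law of the card that $G$ induces on $k$ samples from $gS$, for a random $g\in\mathrm{Sp}$. Let $\chi^2$ be the chi-squared divergence of this $k$-tuple from a uniform one. At most $2^{d^2/4}$ matrices have rank at most $d/8$, and $4|S\cap gS|/n\le2$ always holds. Therefore
$$1+\chi^2=\mathrm{Exp}_g\big[(4|S\cap gS|/n)^k\big]\le2^{k-d^2/4}+(1+5n^{-1/8})^k,$$
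which is $1+o(1)$ for $k\le d^2/5$. Together with Lemma 3.2, this proves Theorem 1.5.

**Summary.** Two parallel copies of Protocol 3.1 form a laconic proof system whose verifier makes $O(\epsilon^{-6}\log^4n)$ queries. Its drawback is that the prover reads everything. The sublinear prover of [8] does not help here, since the number of possible cards is superpolynomial in $n$.

## 4 A sublinear prover for the basic protocol

### 4.1 Labels and weights

For the rest of the paper, let $C_0$ be a large constant and set
$$\gamma=(\epsilon/C_0)^8,\quad\lambda=\frac{\ln(n/\gamma)}{\gamma},\quad\delta=\frac\gamma\lambda,\quad r=\lceil3\delta^{-2}\ln n\rceil,\quad M=\lceil\delta^{-3}r\ln n\rceil.$$
Note that $M=\mathrm{poly}(\epsilon^{-1}\log n)$, $e^{-\lambda\gamma}=\gamma/n$ and $\delta\ln(n+1)\le\gamma^2$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C_0$. We only use these parameters when $n\ge M$, and "whp" means with probability at least $0.999$.

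For a sequence (or set) $c$ of vertices, the *label* $G(x,c)$ is the string of adjacencies of $x$ to $c$. Let $\mathrm{dist}$ denote relative Hamming distance, and put
$$d_G^c(x,x')=\mathrm{dist}(G(x,c),G(x',c)),\qquad d_G=d_G^{[n]}.$$
We call $c$ *accurate* if $|d^c_G-d_G|\le2\delta$ on all pairs.

**Fact 4.1** (by the Hoeffding and Chernoff bounds): *If $c$ consists of at least $r$ uniform samples from a set $S$, with or without replacement, then whp $|d_G^c-d_G^S|\le\delta$ on all pairs. If $S$ contains each vertex independently with the same probability, which is at least $M/n$, then whp $|S|$ is within a factor $1\pm\delta$ of its mean and $|d^S_G-d_G|\le\delta$ on all pairs. In that case, at least $r$ samples from $S$ are whp accurate.*

For binary strings of equal length, let $\kappa(a,b)=e^{-\lambda\,\mathrm{dist}(a,b)}$. This matrix is a tensor power of a positive semidefinite $2\times2$ matrix. So there are unit vectors $\psi(a)$ with $\langle\psi(a),\psi(b)\rangle=\kappa(a,b)$.

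A *table* is a map $T:[n]\to\{0,1\}^r$. Its *weights* are positive numbers $\alpha(x)$ such that
$$\sum_{x'}\alpha(x)\alpha(x')\,\kappa(T(x),T(x'))=1\quad\text{for every }x.\tag{2}$$
To obtain them, take $\alpha(x)=e^{h_x}$, where $h$ minimizes the coercive function $\frac12\sum_{x,x'}e^{h_x+h_{x'}}\kappa(T(x),T(x'))-\sum_xh_x$. The diagonal term of Eq. (2) shows that $\alpha\le1$, and then Eq. (2) gives $\alpha\ge1/n$. Roughly speaking, a vertex has small weight when many vertices resemble it.

The next lemma lets us certify that a correspondence has nearly uniform marginals by looking at its total mass.

**Lemma 4.2** (large mass implies uniform marginals): *Let $(u_x)_{x\in[n]}$ and $(v_y)_{y\in[n]}$ be vectors, all of whose inner products are non-negative, with sums $\bar u$ and $\bar v$. Suppose that, for some $\theta\le1/2$,*
$$\sum_x(\langle u_x,\bar u\rangle-1)_+\le\theta n,\qquad\sum_y(\langle v_y,\bar v\rangle-1)_+\le\theta n,\qquad\langle\bar u,\bar v\rangle\ge(1-\theta)n.$$
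*Then $\langle\bar u,\bar v\rangle\le(1+\theta)n$, and both marginals of $\mu(x,y)=\langle u_x,v_y\rangle/\langle\bar u,\bar v\rangle$ are $O(\sqrt\theta)$-close to uniform.*

**Proof:** We have $\|\bar u\|^2,\|\bar v\|^2\le(1+\theta)n$. This gives the first claim, as well as $\|\bar u-\bar v\|^2\le4\theta n$ and $\|\bar u\|^2\ge2\langle\bar u,\bar v\rangle-\|\bar v\|^2\ge(1-3\theta)n$. The last bound and the first hypothesis yield $\sum_x|\langle u_x,\bar u\rangle-1|\le5\theta n$.

By non-negativity, $\|\sum_x\pm u_x\|\le\|\bar u\|$ for every choice of signs. Hence
$$\sum_x|\langle u_x,\bar v-\bar u\rangle|\le\|\bar u\|\cdot\|\bar v-\bar u\|=O(\sqrt\theta)\,n.$$
Thus $\sum_x|\langle u_x,\bar v\rangle-1|=O(\sqrt\theta)n$. The other marginal is symmetric. ∎

### 4.2 The prover

The prover tries to map the card into one of the graphs. Success alone proves little: a blow-up of half of a graph maps into that graph, and may still be far from it. So the prover uses the graph of *smaller* average log-weight, and insists that the image of the map have no larger average log-weight than that graph, up to a small error. We show that such a map forces near-isomorphism.

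Let $M\le k\le\sqrt n/30$ and $p=M/k$. The verifier sends a $3k$-card $F$, on hidden vertices $z_1,\dots,z_{3k}$. Fix disjoint index sets $I_0,I_1,I_2$ of sizes $k,M,k$.

**Construction 4.3** (an honest prover for Protocol 3.1):

1. *For each graph, select a uniform sequence in $[n]^r$, and query the table of labels with respect to it. Name the graphs so that the weights $\alpha$ of $T_G$ and $\beta$ of $T_H$ satisfy $\sum_y\ln\beta(y)\le\sum_x\ln\alpha(x)$. Write $\hat d(y,y')=\mathrm{dist}(T_H(y),T_H(y'))$.*

2. *Put each vertex in a set $B$ independently with probability $p$, and query the rows of $H$ indexed by $B$. (Give up if $|B|>2pn$.) For each $i\in I_1\cup I_2$, select $\xi_i\in[n!]$ uniformly.*

3. *A* candidate *consists of a sequence $\iota\in I_0^r$ and a sequence $c'\in B^r$. For $i\in I_1\cup I_2$, let $Y_i=\{y:H(y,c')=F(i,\iota)\}$. Let $y_i$ be the element of $Y_i$ in position $\xi_i$ modulo $|Y_i|$, or vertex 1 if $Y_i$ is empty.*

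   *The candidate* passes *if there is a set $J\subseteq I_2$ of size at least $(1-2\delta)M$ such that the vertices $(y_j)_{j\in J}$ are distinct and lie in $B$, and:*

   - (a) $\mathrm{Exp}_{i\in I_1}[\ln\beta(y_i)]\le\mathrm{Exp}_{y\in[n]}[\ln\beta(y)]+\gamma$;
   - (b) $\Pr_{j\in J}[H(y,y_j)\ne H(y',y_j)]\le\hat d(y,y')+4\delta$ *for all* $y,y'\in[n]$;
   - (c) $\Pr_{i\in I_1,\,j\in J}[F(i,j)\ne H(y_i,y_j)]\le8\delta$.

4. *Answer $H$ if some candidate passes, and $G$ otherwise.*

Step 3 needs no further queries, so the prover makes $O(nr+pn^2)=O(Mn^2/k)$ queries. Whp each sequence of Step 1 is accurate. In the next two claims we fix such sequences.

**Claim 4.4:** *If $F$ comes from $H$, then some candidate passes with probability at least $0.95$.*

**Proof:** Fix a set $B$ satisfying Fact 4.1. Whp at least $r$ indices $i\in I_0$ have $z_i\in B$. Let $\iota$ list the first $r$ of them, and let $c'$ list their vertices. These are uniform in $B$, so whp $c'$ is accurate.

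For this candidate, $y_i$ is uniform among the vertices that have the same label as $z_i$. So the $y_i$ are independent and uniform in $[n]$, and $d_H(z_i,y_i)\le2\delta$. Condition (a) holds whp by Hoeffding's inequality, since $|\ln\beta|\le\ln n$.

Let $J=\{j\in I_2:y_j\in B\}$. Whp each of the following holds: $|J|\ge(1-2\delta)M$; the $y_j$ are distinct (as $k\le\sqrt n/30$); $(y_j)_{j\in J}$ is accurate; and $(z_i)_{i\in I_1}$ is accurate. Condition (b) follows.

For (c), pass from $H(z_i,z_j)$ to $H(z_i,y_j)$, and then to $H(y_i,y_j)$. By accuracy, each step changes at most a $4\delta$ fraction of the values. ∎

**Claim 4.5:** *If $\Delta(G,H)>\epsilon$ and $F$ comes from $G$, then with probability at least $0.95$ no candidate passes.*

**Proof:** The $z_i$ are distinct except with probability $0.005$. At this cost in probability, we may assume that $\xi_i=\xi(z_i)$ for a random function $\xi$ chosen in advance. Fix $\xi$.

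Each pair $c,c'\in[n]^r$ now defines a map $f:[n]\to[n]$, by applying the rule of Step 3 to the label $G(x,c)$ and the number $\xi(x)$. These $n^{2r}$ maps do not depend on $B$ or on the $z_i$. Every candidate satisfies $y_i=f(z_i)$ for one of them. Let
$$\mathrm{err}(x)=\Pr_{z\in[n]}[G(x,z)\ne H(f(x),f(z))].$$

*From the sample to the graph.* Fix $f$ and a set $S\subseteq[n]$ of density $\sigma$. Suppose that there are at least $(\sigma+2\delta)M$ indices $j\in I_2$ such that $z_j\in S$ and the $f(z_j)$ are distinct elements of $B$. For $q=\lfloor\delta M\rfloor$, there are then at least $((\sigma+\delta)M)^q$ ordered $q$-tuples of indices with this property. The expected number of such tuples is at most $(k\sigma p)^q=(\sigma M)^q$. So the supposition has probability at most $(1+\delta)^{-q}=e^{-\Omega(\delta^2M)}$.

Apply this to the $n^2$ sets $\{z:H(y,f(z))=H(y',f(z))\}$ and the $n$ sets $\{z:G(x,z)=H(f(x),f(z))\}$. Also, except with probability $e^{-\Omega(\delta^2M)}$, the averages of $\ln\beta(f(z_i))$ and $\mathrm{err}(z_i)$ over $I_1$ are within $\gamma$ and $\delta$ of their respective means. Since $\delta^2M\ge\delta^{-1}r\ln n$, we can take a union bound over all maps and sets. Thus, whp, the map $f$ of any passing candidate satisfies
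$$\mathrm{Exp}_x[\ln\beta(f(x))]\le\mathrm{Exp}_x[\ln\alpha(x)]+2\gamma,\tag{3}$$
$$\Pr_z[H(y,f(z))\ne H(y',f(z))]\le\hat d(y,y')+O(\delta)\quad\text{for all }y,y',\tag{4}$$
$$\mathrm{Exp}_x[\mathrm{err}(x)]=O(\delta).\tag{5}$$
Eq. (3) is where the naming of the graphs in Step 1 is used.

*No such map exists.* Given $f$ satisfying Eq. (3)–(5), let
$$u_x=\alpha(x)e^{-\lambda\,\mathrm{err}(x)}\,\psi(T_H(f(x))),\qquad v_y=\beta(y)\,\psi(T_H(y)).$$
By Eq. (2), $\langle v_y,\bar v\rangle=1$. By Eq. (4),
$$d_G(x,x')\le\mathrm{err}(x)+\mathrm{err}(x')+\hat d(f(x),f(x'))+O(\delta).$$
So $\langle u_x,u_{x'}\rangle\le e^{O(\gamma)}\alpha(x)\alpha(x')\kappa(T_G(x),T_G(x'))$, and hence $\langle u_x,\bar u\rangle\le1+O(\gamma)$. By Eq. (2), Jensen's inequality, and Eq. (3) and (5),
$$\frac{\langle\bar u,\bar v\rangle}n=\mathrm{Exp}_x\left[\frac{\alpha(x)e^{-\lambda\,\mathrm{err}(x)}}{\beta(f(x))}\right]\ge1-O(\gamma).$$

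Lemma 4.2 yields a distribution $\mu$ whose marginals are $O(\sqrt\gamma)$-close to uniform. A pair with $\hat d(f(x),y)>\gamma$ has $\langle u_x,v_y\rangle\le\gamma/n$, so such pairs have total probability $O(\gamma)$ under $\mu$.

Draw $(x,y)$ and $(x',y')$ independently from $\mu$, and consider the bits
$$G(x,x'),\qquad H(f(x),f(x')),\qquad H(y,f(x')),\qquad H(y,y').$$
Consecutive bits differ with probability $O(\sqrt\gamma)$. For the first two, use Eq. (5) and the near-uniformity of $x$ and $x'$. For the middle two, use Eq. (4) and the near-uniformity of $x'$. For the last two, use $d_H\le\hat d+2\delta$ and the near-uniformity of $y$.

Lemma 2.2 now gives $\Delta(G,H)=O(\sqrt\gamma)<\epsilon$, a contradiction. ∎

**Conclusion.** Set $k=\lfloor\sqrt t/30\rfloor$. If $k\ge M$, use Construction 4.3. Otherwise, use the prover of Section 3, whose $O(n^2)$ queries are then $O(Mn^2/\sqrt t)$. Two parallel copies have completeness at least $0.8$ and soundness error $1/4$. This establishes Theorem 1.2.

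## 5 The optimal trade-off

### 5.1 The protocol

Suppose that the graphs are isomorphic, and that we sample the vertices of each at rate $p$. About $s=p^2n$ vertices are then sampled in both. The overlap occupies only a $p^2$ fraction of each induced adjacency matrix. So if the prover supplies these matrices, roughly $1/p^2$ spot-checks prevent it from erasing the overlap.

It remains to define evidence of an overlap that survives a few lies and does not arise for far graphs. Let $s\ge M$ and $\eta=\gamma^{1/4}$. The *agreement* of a non-negative matrix $w$, with respect to two matrices $\widetilde G,\widetilde H$, is the sum of $w(x,y)w(x',y')$ over all $(x,y,x',y')$ with $\widetilde G(x,x')=\widetilde H(y,y')$. Its *disagreement* is the sum of the remaining terms.

**Protocol 5.1** (proof system for FARfromISO, with parameter $p$):

1. *The verifier sends a uniform sequence in $[n]^r$ for each graph. The prover sends the tables $T_G,T_H$ of labels with respect to them. Let $\alpha,\beta$ be the weights of the tables sent.*

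2. *The verifier sends independent sets $A,B\subseteq[n]$, each containing every vertex independently with probability $p$. (It rejects if either has size above $2pn$.) The prover sends matrices $\widetilde G,\widetilde H$, which should be $G$ on $A\times A$ and $H$ on $B\times B$.*

3. *The verifier checks $O(1/(\delta p^2))$ random rows of each table and $O(r/(\delta p^2))$ random entries of each matrix. It rejects if it finds an error.*

4. *The verifier accepts if and only if there is no alignment. An* alignment *consists of sequences $c\in A^r$ and $c'\in B^r$, sets $A'\subseteq A$ and $B'\subseteq B$ that each omit at most $10\delta s$ vertices, and a non-negative matrix $w$ on $A'\times B'$, such that:*

   - (a) *For all $x,x'\in A'$, we have $\mathrm{dist}(\widetilde G(x,c),\widetilde G(x',c))\ge\mathrm{dist}(T_G(x),T_G(x'))-4\delta$. The same holds for $B',\widetilde H,c',T_H$.*
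   - (b) *We have $w(x,y)\le\alpha(x)\beta(y)\,\kappa(\widetilde G(x,c),\widetilde H(y,c'))$. Each row and column of $w$ sums to at most 1, and the total of $w$ is at most $2s$.*
   - (c) *The agreement of $w$ with respect to $\widetilde G,\widetilde H$ is at least $(1-\eta)s^2$.*

**Lemma 5.2** (soundness of Protocol 5.1): *If the graphs are isomorphic, then the verifier accepts with probability at most $0.1$.*

**Proof:** Rename the vertices of $H$ so that $H=G$. If a table has more than $\delta s$ wrong rows, or a matrix has more than $\delta s^2/r$ wrong entries, then Step 3 rejects with probability at least $0.99$.

So fix accurate sequences in Step 1, and tables with at most $\delta s$ wrong rows each. It suffices to show that, with probability at least $0.95$ over $A$ and $B$, *every* pair of matrices with at most $\delta s^2/r$ wrong entries each has an alignment.

*The two sets of weights nearly coincide.* Let $R$ be the set of vertices whose rows are correct in both tables. Let $K(x,y)=e^{-\lambda d_G(x,y)}$, which is positive semidefinite. On $R\times R$, the kernel of each table is within a factor $e^{2\gamma}$ of $K$. For $x\in R$, put
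$$a_x=\alpha(x)\sum_{y\in R}\alpha(y)K(x,y),\qquad b_x=\beta(x)\sum_{y\in R}\beta(y)K(x,y),\qquad\rho_x=\frac{\beta(x)}{\alpha(x)}.$$
By Eq. (2), we have $a_x,b_x\le e^{2\gamma}$. Since $R$ omits at most $2\delta n$ vertices, both $\sum a_x$ and $\sum b_x$ are at least $(1-O(\gamma))n$. Hence so is $\sum\min(a_x,b_x)$. By Cauchy–Schwarz for $K$,
$$\sum_{x\in R}a_x\rho_x=\sum_{x\in R}b_x/\rho_x=\sum_{x,y\in R}\alpha(x)\beta(y)K(x,y)\le e^{2\gamma}n.$$
Using $\rho+1/\rho-2\ge\ln^2\rho$, we get $\sum_x\min(a_x,b_x)\ln^2\rho_x=O(\gamma)n$. Therefore the set $R'=\{x\in R:|\ln\rho_x|\le\gamma^{1/3}\}$ has size at least $(1-O(\gamma^{1/3}))n$.

*A matrix fixed before Step 2.* Define
$$w_0(x,y)=e^{-2\gamma^{1/3}}\alpha(x)\alpha(y)K(x,y)$$
if $x,y\in R'$ and $d_G(x,y)\le\gamma$, and $w_0(x,y)=0$ otherwise. Its row and column sums are at most 1, and
$$w_0(x,y)\le e^{-2\gamma}\alpha(x)\beta(y)K(x,y).\tag{6}$$
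Its total is at least $(1-O(\gamma^{1/3}))n$, because a pair at distance above $\gamma$ has $K\le\gamma/n$. Its disagreement with respect to $(G,G)$ is at most $2\gamma n^2$, as seen by passing from $G(x,x')$ to $G(y,x')$ and then to $G(y,y')$.

Restrict $w_0$ to $A\times B$. The total of the restriction has mean between $(1-O(\gamma^{1/3}))s$ and $s$. Its variance is at most $2s$, since only entries sharing a row or a column are dependent. So whp the total is within $\gamma s$ of its mean.

The disagreement of the restriction has mean at most $2\gamma s^2+2s$, so it is $O(\gamma)s^2$ with probability at least $0.99$. Also, whp $A\cap B$ satisfies Fact 4.1. Assume that all these events hold.

*Surviving the lies.* Fix the matrices sent, and draw $c$ uniformly from $(A\cap B)^r$. Since $|A\cap B|\ge s/2$, the columns $c$ of the two matrices contain at most $4\delta s$ wrong entries in expectation. So some accurate $c$ has at most $8\delta s$ of them.

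Take $c'=c$. Obtain $A'$ and $B'$ by deleting the rows of these wrong entries and the vertices outside $R$. Let $w$ be the restriction of $w_0$ to $A'\times B'$.

Condition (a) holds by accuracy, and (b) by accuracy and Eq. (6). The deletions reduce the total by at most $20\delta s$. Each wrong entry affects the agreement by at most 1, as row and column sums are at most 1. The agreement is thus at least $(1-O(\gamma^{1/3}))s^2\ge(1-\eta)s^2$. ∎

**Lemma 5.3** (completeness of Protocol 5.1): *If $\Delta(G,H)>\epsilon$ and the prover is honest, then the verifier accepts with probability at least $0.9$.*

**Proof:** Whp the verifier does not reject in Step 2. Fix the tables, and fix any $c,c'\in[n]^r$, dropping the requirement that they lie in $A$ and $B$. We show that they extend to an alignment with probability $e^{-\Omega(\gamma\eta s)}$. Since $s\ge M$, a union bound over the $n^{2r}$ choices completes the proof.

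Call a pair of vertices of $G$ *bad* if its true labels violate the inequality in (a). Let $\Gamma$ be a maximal set of bad pairs in which every vertex has degree at most $D=\lceil1/p\rceil$. Define $\Gamma'$ likewise for $H$.

*Case 1: $|\Gamma|\ge\gamma n$.* (The case $|\Gamma'|\ge\gamma n$ is symmetric.) We use Janson's inequality [10, Thm. 2.14]. It states that a random set with independent elements contains no member of a given family with probability at most $e^{-\nu^2/(2\Lambda)}$. Here $\nu$ is the expected number of members contained, and $\Lambda$ is the expected number of ordered pairs of intersecting (possibly equal) members contained.

Deleting any fixed set of at most $10\delta s$ vertices leaves at least $\gamma n-10\delta sD\ge\gamma n/2$ pairs of $\Gamma$. For the remaining family, $\nu\ge\gamma s/2$ and $\Lambda\le(1+2Dp)\nu\le5\nu$. So a set $A'$ satisfying (a) exists with probability at most
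$$(n+1)^{10\delta s}\,e^{-\gamma s/20}\le e^{-\gamma s/40}.$$

*Case 2: $|\Gamma|,|\Gamma'|<\gamma n$.* Let $E$ and $E'$ be the sets of vertices of degree $D$ in $\Gamma$ and $\Gamma'$. Each has size at most $2\gamma pn$. By maximality, every bad pair that avoids $E$ lies in $\Gamma$, and similarly for $H$.

Let $u_x=\alpha(x)\psi(G(x,c))$ for $x\notin E$, and $v_y=\beta(y)\psi(H(y,c'))$ for $y\notin E'$. The remaining vectors are zero. A pair that is not bad has $\langle u_x,u_{x'}\rangle$ at most $e^{4\gamma}$ times its term in Eq. (2), and a bad pair has $\langle u_x,u_{x'}\rangle\le1$. Hence $\sum_x(\langle u_x,\bar u\rangle-1)_+=O(\gamma)n$, and likewise for the $v_y$.

Let $C(x,y)=\langle u_x,v_y\rangle$. We claim that
$$\text{the agreement of $C$ with respect to $G,H$ is less than }(1-2\eta)n^2.\tag{7}$$
Otherwise, $\langle\bar u,\bar v\rangle\ge(1-2\eta)n$, and Lemma 4.2 applies with $\theta=2\eta$. It yields a distribution $\mu$ with $\mathrm{dis}(\mu)=O(\eta)$ whose marginals are $O(\sqrt\eta)$-close to uniform. Lemma 2.2 then gives $\Delta(G,H)=O(\sqrt\eta)=O(\epsilon/C_0)$, a contradiction.

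It remains to transfer Eq. (7) to the sample. Let $q=\lfloor\gamma s\rfloor$. Consider sequences of $q$ quadruples $(x,y,x',y')$, each satisfying $G(x,x')=H(y,y')$, that together use $2q$ distinct vertices of $A$ and $2q$ distinct vertices of $B$. Let $X$ be the sum, over these sequences, of the product of their $q$ values $C(x,y)C(x',y')$. By Eq. (7) and $p^4n^2=s^2$,
$$\mathrm{Exp}[X]\le((1-2\eta)s^2)^q.$$

Except with probability $e^{-\Omega(\gamma s)}$, we have $|A\cap E|,|B\cap E'|\le4\gamma s$. Suppose that this holds and that an alignment exists. By (b), deleting a vertex reduces the agreement of $w$ by at most $4s$. The terms with $x=x'$ or $y=y'$ contribute at most $4s$ in total. So after discarding these terms, the vertices of $E$ and $E'$, and any $4q$ further vertices, the agreement is still at least $(1-\eta-O(\gamma))s^2\ge(1-1.5\eta)s^2$.

On the remaining vertices, $w\le C$. Choosing the quadruples one at a time therefore gives $X\ge((1-1.5\eta)s^2)^q$. By Markov's inequality, this has probability at most $(1-\eta/2)^q=e^{-\Omega(\gamma\eta s)}$. ∎

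**Conclusion.** The verifier makes at most $C_1r/(\delta p^2)$ queries, for some constant $C_1$. The prover's queries and the communication are $O(nr+p^2n^2)=O(p^2n^2)$. Given $M\le t\le n$, set
$$p^2=\max\big(C_1r/(\delta t),\ M/n\big).$$
Then $s\ge M$ and $p^2\le M/t\le1$. This establishes Theorem 1.3.

### 5.2 The lower bound

We now prove Theorem 1.4. Suppose that the verifier makes $t$ queries and the honest prover makes $m$. (If the prover would exceed $m$ queries on some input, stop it there.) For a permutation $\pi$, call the pair $\{x,x'\}$ in the first graph and the pair $\{\pi(x),\pi(x')\}$ in the second graph *partners*. We compare two experiments, in both of which $\pi$ is uniform.

- In the first, $G$ and $H$ are uniformly random graphs, independent of each other and of $\pi$, and the prover is honest. By a Chernoff bound and a union bound over permutations, $\Delta(G,H)>0.4$ with probability $1-o(1)$. So the verifier accepts with probability at least $2/3-o(1)$.

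- In the second, $G$ is uniformly random and $H$ is its image under $\pi$. The cheating prover knows $\pi$ and emulates the honest prover. It answers each new query truthfully, unless the emulated prover has already queried the partner, in which case it uses a fresh random bit. By soundness, the verifier accepts with probability at most $1/3$.

Say that a *clash* occurs if some query of the verifier is the partner of a query made by either party. Until a clash occurs, the two experiments proceed identically: each new query receives a fresh uniform bit, and each repeated query receives its earlier answer.

In the first experiment the queries are independent of $\pi$, so a clash has probability at most $t(t+m)/\binom n2$. Hence
$$t(t+m)\ge(1/6-o(1))\,n^2.$$
For $t\le n/4$ and large $n$, this gives $tm\ge n^2/10$. ∎
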